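# On the Measurement of In-context Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context generation (ICG) is scored by the in-context topic-repetition rate (ICTR), the probability that a model's next paragraph keeps the topic of the prompt. The paper that introduced ICTR estimates it by fitting a mixture of all compositional topics to $L$ generated paragraphs with the EM algorithm. We ask how large $L$ must be before this procedure recognizes a perfect model. The answer is a sharp threshold at $\log L\approx K$, where $K$ is explicit and linear in the composition arity $M$. Below the threshold, every mixture of topics is scored near zero. We also determine the transition to second order and find two behaviors, separated by a sign condition on the sub-topics. In the first, the score of a perfect model follows a Gaussian distribution function over a window of order $\sqrt M$ in $\log L$. In the second, it stays near zero throughout that window and rises only after a delay of order $\sqrt{M\log M}$, whose constant we compute. Early stopping does not remove the exponential threshold, but tying the mixture weights does.

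## 1 Introduction

A language model prompted with several paragraphs on one topic tends to write another paragraph on that topic. *On the In-context Generation of Language Models* (Anonymous, n.d.), which we call the source paper, studies this ability in a latent variable model where a topic is a tuple of $M$ sub-topics. The topic of a generated paragraph is hidden, so ICTR has to be estimated. Algorithm 1 of the source paper samples paragraphs from the model, fits the weights of all topics by maximum likelihood, and returns the weight of the prompt topic. We call this output the *reading*.

One might expect a model that never leaves the topic to be easy to recognize. The components of the mixture are known, the log-likelihood is concave, and a linear statistic certifies such a model once $L/M\to\infty$ (Section 4). Maximum likelihood behaves differently, because it can give a sample a topic of its own. There are three ranges of $L$:

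1. For $\log L$ well below $K$, the reading tends to zero whatever the true ICTR is.
2. For $\log L$ well above $K$, the reading is correct for a perfect model, and more generally for any model whose errors are far from the prompt topic.
3. In between, the fit sets aside the samples that gain most from a topic of their own. The remaining sample is biased, and the direction of the bias decides whether the prompt topic receives its weight.

Estimating one weight in a mixture of product distributions is known as population recovery (Dvir et al., 2012). For bit-flip noise and constant accuracy, Polyanskiy et al. (2017) show that the optimal sample size is $\exp(\Theta(M^{1/3}))$; see also De et al. (2020) and O'Donnell and Sharma (2025). Those results use estimators built by linear programming. Ours show that unrestricted maximum likelihood needs $\exp(\Theta(M))$ samples on the same problem, even when the population is a single string.

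Maximum likelihood has strong guarantees for binomial mixtures (Vinayak et al., 2019) and for Gaussian mixtures of fixed dimension (Saha and Guntuboyina, 2020). For a known finite family of components, Dalalyan and Sebbar (2018) and Bing et al. (2022) give upper bounds in terms of density ratios or condition numbers. These grow exponentially with $M$ here, and the bounds do not locate a threshold. The closest analogues we know of are the thresholds for importance sampling (Chatterjee and Diaconis, 2018) and kernel density estimation (Biroli and Mézard, 2024). Both concern explicit averages, whereas the delay found here is caused by the optimization.

## 2 Settings

### 2.1 Topic-paragraph Distribution

Let $B_*$ be a fixed finite set of at least two sub-topics. Each $\rho\in B_*$ has a distribution $P_\rho$ on a fixed finite set $\mathcal S$ of sub-paragraphs. A topic $\beta\in B=B_*^M$ generates a paragraph $x=s^{1:M}$ with probability
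$$P_\beta(x)=\prod_{m=1}^M P_{\beta_m}(s^m).$$
For a nonnegative measure $\mu$ on $B$, let $|\mu|$ be its mass and $P_\mu=\sum_\beta\mu_\beta P_\beta$. We write $Pf$ for the integral of $f$ under $P$.

The prompt topic is $\hat\beta$, and we abbreviate $P_0=P_{\hat\beta}$ and $\mu_0=\mu_{\hat\beta}$. Let $j(\beta)$ be the number of slots in which $\beta$ differs from $\hat\beta$. Define
$$P^*(s)=\max_\rho P_\rho(s),\qquad \ell_\rho=\log\frac{P^*}{P_\rho},\qquad \Lambda(x)=\max_\beta\frac{P_\beta(x)}{P_0(x)}.$$
Then $\log\Lambda(x)=\sum_m\ell_{\hat\beta_m}(s^m)$. Let $K$ and $V$ be the mean and variance of this sum under $P_0$.

#### 2.1.1 Assumptions

**Assumption 1.** *Every $P_\rho$ is strictly positive on $\mathcal S$.*

**Assumption 2.** *The vectors $P_\rho$ are linearly independent, the maximum defining $P^*(s)$ is attained by a unique sub-topic for each $s$, and no $\ell_\rho$ is constant.*

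Both hold almost surely for the random Markov sub-topics of the source paper. Linear independence makes the weights of a mixture identifiable.

**Assumption 3.** *As $M\to\infty$, the prompt topic uses a fixed set $B_0\subseteq B_*$ of sub-topics, each in at least a constant fraction of the slots.*

Under these assumptions, $K$ and $V$ are both of order $M$.

#### 2.1.2 Topic Types

Substituting $\rho'\ne\rho$ for $\rho\in B_0$ in one slot changes the mean of $\log\Lambda$ by the *drift*
$$d(\rho,\rho')=P_{\rho'}\ell_\rho-P_\rho\ell_\rho=\mathrm{KL}(P_{\rho'}\|P_\rho)+P_{\rho'}\ell_{\rho'}-P_\rho\ell_\rho. \tag{1}$$
We distinguish three types of prompt topic:

1. *Regular*: every drift is positive.
2. *Delayed*: some drift is negative.
3. *Borderline*: the smallest drift is exactly zero.

### 2.2 Problem Formalization

As in the source paper, we represent the model's ICG distribution by a mixture $P_\pi$, so its ICTR is $\pi_0$. The model is *perfect* if $\pi_0=1$. It is *separated* if the mass of $\{\beta:0<j(\beta)<M^{4/5}\}$ is $O(M^{-A})$ for every $A$. Perfect models are separated, as are models that give exponentially small weight to each wrong topic.

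Given independent $x^1,\dots,x^L\sim P_\pi$, let $\hat\pi$ be any probability vector maximizing $\sum_l\log P_{\hat\pi}(x^l)$. EM converges to such a vector from any positive initialization (Csiszár and Tusnády, 1984). The reading is $\hat\pi_0$, and using it as a score presumes the following.

**Hypothesis 1.** *The reading is close to the ICTR: $\hat\pi_0\approx\pi_0$.*

We ask for which $L$ this holds. Write
$$\log L=K+t\sqrt V,$$
and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Limits are taken as $M\to\infty$, and $L$, $t$ and $\pi$ may depend on $M$.

## 3 Theoretical Support

The first theorem locates the threshold.

**Theorem 1.** *The reading has the following properties.*

1. *For every $M$, $L$ and $\pi$ (Proposition 1),*
$$\mathbb E\,\hat\pi_0\le P_0\min(1,L/\Lambda). \tag{2}$$
*The right side is $\Phi(t)+o(1)$.*
2. *If the model is separated and $t\ge2\sqrt{\log M}$, then $\hat\pi_0-\pi_0\to0$ in probability (Proposition 2).*

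The ceiling (2) does not depend on the model. Our main theorem says when a perfect model attains it.

**Theorem 2.** *Suppose that the model is perfect, and fix $\delta\in(0,1)$. The following limits hold in probability (Corollary 1).*

1. *If the prompt topic is regular, then $\hat\pi_0-\Phi(t)\to0$.*
2. *If the prompt topic is delayed, then*
$$\hat\pi_0\to\begin{cases}0&\text{if }\ \log L\le K+(1-\delta)\sqrt{V\log M},\\[2pt] 1&\text{if }\ \log L\ge K+(1+\delta)\sqrt{V\log M}.\end{cases}$$

The last theorem examines two ways of modifying the algorithm.

**Theorem 3.** *Fix $\delta\in(0,1)$.*

1. *Let $\pi^{(k)}$ be the EM iterates from uniform weights. If the model is perfect and $\log L\le(1-\delta)K$, then $\sup_k\pi^{(k)}_0\to0$ in probability (Proposition 6).*
2. *Maximize the likelihood only over weights invariant under the slot permutations that preserve $\hat\beta$. For every $\pi$, the resulting reading is within $\delta$ of $\pi_0$ with probability tending to one, provided $L\ge\exp(C_\delta M^{1/3})$ (Proposition 7).*

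Complete proofs are in Appendices A and B.

*Proof Sketch.* By spending weight $1/L$ on the best topic for a sample $x$, the fit raises the likelihood of that sample to $P_0(x)\Lambda(x)/L$. This beats the true topic when $\Lambda(x)>L$, which happens for a fraction of about $1-\Phi(t)$ of the samples.

We show that distant topics serve essentially no other purpose. The fit near $\hat\beta$ therefore nearly solves a deterministic concave problem in which samples with large $\Lambda$ are censored. Censoring favors topics under which $\Lambda$ is smaller. If every drift is positive, there are none, and $\hat\beta$ takes all the remaining weight. Otherwise the fit prefers topics with about $\varphi(t)\sqrt M$ substitutions, and this number falls below one only at $t\approx\sqrt{\log M}$.

## 4 Results & Discussions

**A perfect model can be labeled as underfit.** Take two sub-topics that emit their own bit with probability $0.9$. Then $\Lambda=9^X$ with $X\sim\mathrm{Bin}(M,0.1)$. For $M=100$ and a million generations, (2) bounds the expected reading of every mixture by $0.14$. The source paper's cutoff for underfitting is $0.65$. In this example $e^K=9^{10}\approx3.5\times10^9$.

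**Both types of transition occur.** With two sub-topics, $d(\rho,\rho')=\sum_s(P_{\rho'}-P_\rho)\log^+(P_{\rho'}/P_\rho)>0$, so every topic is regular. By (1), the same holds whenever $P_\rho\ell_\rho$ does not depend on $\rho$.

Now take the three sub-topics
$$(\tfrac13,\tfrac13,\tfrac13),\qquad(0.8,0.1,0.1),\qquad(0.3,0.36,0.34).$$
The drift from the first to the third is about $-0.027$, so any topic that uses the first is delayed. This persists under small perturbations.

**Few samples suffice to certify a perfect model.** Lemma 4 gives a statistic $U$ with mean $j(\beta)$ and variance $O(M)$ under $P_\beta$. Since $j(\beta)\ge1$ for every wrong topic, the score $1-L^{-1}\sum_lU(x^l)$ is at most $\pi_0+O_P(\sqrt{M/L})$ for every mixture. For a perfect model it equals $1+O_P(\sqrt{M/L})$. The exponential cost in Theorem 2 is therefore due to the estimator.

## 5 Conclusions

The EM reading of ICTR has a ceiling that depends only on the topics and the number of generations, and this ceiling lifts at $\log L\approx K$. A perfect model attains it for regular topics. For delayed topics, recognizing a perfect model takes a further factor $\exp((1+o(1))\sqrt{V\log M})$ in sample size. Tying the weights gives a subexponential guarantee for every mixture.

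## Limitations

Theorem 2 treats perfect models and excludes borderline topics. For models that are not separated, we have the ceiling (2) and the sufficient sample size in Proposition 7, but no matching threshold. We assume throughout that the model's output is a mixture of topics. Apart from (2), the theorems are asymptotic in $M$. The source paper uses $M\le4$, and we make no claim that its reported scores are inaccurate.

## References

Anonymous. n.d. On the in-context generation of language models. ACL submission.

X. Bing, F. Bunea, S. Strimas-Mackey, and M. Wegkamp. 2022. Likelihood estimation of sparse topic distributions in topic models and its applications to Wasserstein document distance calculations. *Annals of Statistics*, 50(6).

G. Biroli and M. Mézard. 2024. Kernel density estimators in large dimensions. arXiv:2408.05807.

S. Chatterjee and P. Diaconis. 2018. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2).

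I. Csiszár and G. Tusnády. 1984. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1.

A. Dalalyan and M. Sebbar. 2018. Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Mathematical Statistics and Learning*, 1(1).

A. De, R. O'Donnell, and R. Servedio. 2020. Sharp bounds for population recovery. *Theory of Computing*, 16(6).

Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. 2012. Restriction access. In *ITCS*.

W. Jiang and C.-H. Zhang. 2009. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37(4).

M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

B. Lindsay. 1983. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11(1).

R. O'Donnell and S. Sharma. 2025. SPAM tolerance for Pauli error estimation. arXiv:2510.00230.

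Y. Polyanskiy, A. T. Suresh, and Y. Wu. 2017. Sample complexity of population recovery. In *COLT*. arXiv:1702.05574.

S. Saha and A. Guntuboyina. 2020. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Annals of Statistics*, 48(2).

S. van de Geer. 1996. Rates of convergence for the maximum likelihood estimator in mixture models. *Journal of Nonparametric Statistics*, 6(4).

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. 2019. Maximum likelihood estimation for learning populations of parameters. In *ICML*.

A. Yu. Zaitsev. 1987. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields*, 74.

## A Lemmas

The positive constants $c,C$ may change from line to line and do not depend on $M$ or $L$. The notation $\tilde O$ hides powers of $\log M$. A quantity is *negligible*, written negl, if it is $O(M^{-A})$ for every $A$. "Whp" means with probability tending to one.

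Let $\hat P$ be the empirical distribution of the sample, and $\beta^*(x)$ the topic maximizing $P_\beta(x)$. Put
$$R_\mu=\frac{P_\mu}{P_0},\qquad Z=\frac L\Lambda,\qquad J=\sqrt M\log M,\qquad \mathcal N=\{\beta:j(\beta)\le J\}.$$
Note that $Z(x)R_\beta(x)\le L$, with equality at $\beta=\beta^*(x)$.

The first lemma states the usual optimality conditions (Lindsay, 1983). A bound like its last assertion is used by Jiang and Zhang (2009).

**Lemma 1.** *The vector $\hat\pi$ maximizes $\hat P\log P_\mu-|\mu|$ over all nonnegative $\mu$. For every $\beta$, we have $\hat P[P_\beta/P_{\hat\pi}]\le1$, with equality if $\hat\pi_\beta>0$. In particular, $ZR_{\hat\pi}\ge1$ at every sample.*

*Proof.* Optimizing the scale of $\mu$ gives $|\mu|=1$, which proves the first assertion. Differentiating in $\mu_\beta$ gives the second. For the third, take $\beta=\beta^*(x^l)$ and keep only the $l$-th term of the average. □

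**Lemma 2.** *Let $\hat P$ be the empirical distribution of $n$ independent samples from $P$. Consider at most $|B|$ functions with $0\le f_\beta\le T$ and $Pf_\beta\le1$, and put $f_\mu=\sum\mu_\beta f_\beta$. Let each $\phi_x$ be $A$-Lipschitz on $[0,\infty)$. If $z=T\log(2|B|)/n\le1$, then*
$$\mathbb E\sup_{|\mu|\le1}\big|(\hat P-P)[\phi_x(f_\mu(x))-\phi_x(0)]\big|\le CA\sqrt z.$$

*Proof.* Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) bound the left side by $4A\,\mathbb E\max_\beta|n^{-1}\sum_l\sigma_lf_\beta(x^l)|$, where the $\sigma_l$ are independent signs. Each summand has absolute value and variance at most $T$. Apply Bernstein's inequality and a union bound. □

The next lemma is the standard device for likelihoods over convex classes (van de Geer, 1996).

**Lemma 3.** *The function $g(y)=(y-1)/(y+1)$ is increasing, 2-Lipschitz and bounded by one in absolute value on $[0,\infty)$. It satisfies $g(y)\ge(1-1/y)/2$. For a positive probability vector $P$ and a nonnegative vector $Q$,*
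$$2Pg(Q/P)\le|Q|-1-\frac{\|Q-P\|_1^2}{1+|Q|}.$$

*Proof.* The properties of $g$ are elementary. The left side of the display equals $|Q|-1-\sum(Q-P)^2/(Q+P)$, and Cauchy–Schwarz finishes the proof. □

By linear independence, we can choose functions $v_\rho$ with $P_{\rho'}v_\rho=1(\rho'\ne\rho)$. Let $U(x)=\sum_mv_{\hat\beta_m}(s^m)$.

**Lemma 4.** *We have $P_\beta U=j(\beta)$ and $P_\beta(|U-j(\beta)|\ge z)\le2e^{-cz^2/M}$. If $\mu$ is supported on $\mathcal N$ and $|\mu|\le2$, then*
$$\sum_\beta\mu_\beta j(\beta)\le2J\|P_\mu-P_0\|_1+\mathrm{negl}.$$

*Proof.* The tail bound is Hoeffding's inequality. The sum equals $(P_\mu-P_0)U$, and the set $\{|U|>2J\}$ contributes a negligible amount. □

We call $-t_0\le t\le2\sqrt{\log M}$ the *critical range*. Here $t_0$ is any fixed number, on which constants may depend. In this range, put
$$\epsilon=\varphi(t)/\Phi(t),\qquad\theta=1/\max(1,t).$$
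The usual Gaussian tail bounds give $cM^{-2}\le\epsilon\le C\theta$. For each fixed $C_1$, they also give
$$\Phi(u-t)+\varphi(u-t)=O(\epsilon)\ \text{ for }u\le C_1\theta,\qquad \varphi(u-t)\asymp\epsilon\ \text{ for }|u|\le C_1\theta. \tag{3}$$

**Lemma 5.** *Let $t$ be in the critical range and $a\in[c,1]$. Let $r(x)=\prod_mr_{\hat\beta_m}(s^m)$, where each $r_\rho=1+O(M^{-1/2})$. Let $\tilde P_\beta$ be the product distribution proportional to $P_\beta/r$, and define*
$$S=\log\frac\Lambda r,\qquad u(\beta)=\frac{\tilde P_\beta S-K}{\sqrt V},\qquad w(\beta)=\tilde P_\beta(1-aZr)_+.$$
*Uniformly over $\beta\in\mathcal N$, we have $u(\beta)=O(\log M)$ and*
$$w(\beta)=\Phi\big(u(\beta)-t+\tilde O(M^{-1/2})\big)+\mathrm{negl}. \tag{4}$$
*If also $u(\beta),u(\hat\beta)\le C_1\theta$, then*
$$w(\beta)-w(\hat\beta)=\Phi(u(\beta)-t)-\Phi(u(\hat\beta)-t)+\tilde O(\epsilon j(\beta)/M). \tag{5}$$

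*Proof.* We use the theorem of Zaitsev (1987) in its coupling form. A sum of independent, uniformly bounded vectors in $\mathbb R^2$ can be coupled with a Gaussian vector of the same mean and covariance so that their distance exceeds a given $y$ with probability at most $Ce^{-cy}$. We take $y=\log^2M$.

Under $\tilde P_\beta$, the sum $S$ has mean $K+O(J)$ and variance $V_\beta=V+O(J)$. Hence $u(\beta)=O(\log M)$, and
$$z:=(\tilde P_\beta S-\log L)/\sqrt{V_\beta}=u(\beta)-t+\tilde O(M^{-1/2}).$$
For $z=O(\log M)$ we have $\varphi(z)=\tilde O(\Phi(z))$. Moreover, a shift of $z$ by $\tilde O(M^{-1/2})$ changes $\varphi(z)$ and $\Phi(z)$ by factors $1+\tilde O(M^{-1/2})$.

Let $W=(1-aLe^{-S})_+=(1-aZr)_+$, and let $S'$ be the Gaussian coupled to $S$. Outside an event of negligible probability, $W-1(S'>\log L)$ is negligible unless $|S'-\log L|\le2\log^2M$. This proves (4).

Next, let $\beta'$ be obtained from $\beta$ by substituting $\rho'$ in one of the $n\asymp M$ slots where $\beta_m=\hat\beta_m=\rho$. Then $\tilde P_{\beta'}/\tilde P_\beta=1+h(s^m)$, with $h$ bounded and centered. Let $H$ be the sum of $h(s^m)$ over all $n$ such slots. By symmetry among these slots,
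$$w(\beta')-w(\beta)=\frac{\tilde P_\beta[WH]}n,\qquad \mathrm{Cov}(S,H)=n\sqrt V\,(u(\beta')-u(\beta)).$$
Couple $(S,H)$ with a Gaussian pair $(S',H')$. Since $|H|\le J$ except with negligible probability,
$$\begin{aligned}\big|\tilde P_\beta[WH]-\mathbb E[1(S'>\log L)H']\big|&\le J\,\mathbb P(|S'-\log L|\le2\log^2M)+\Phi(z)\log^2M+\mathrm{negl}\\&=\tilde O(\Phi(z))+\mathrm{negl}.\end{aligned}$$
The Gaussian expectation equals $\mathrm{Cov}(S,H)\varphi(z)/\sqrt{V_\beta}$. As $u(\beta')-u(\beta)=O(M^{-1/2})$, we obtain
$$w(\beta')-w(\beta)=\Phi(u(\beta')-t)-\Phi(u(\beta)-t)+\tilde O(M^{-1})\Phi(u(\beta)-t)+\mathrm{negl}.$$

Finally, $u$ is additive over slots. Pass from $\hat\beta$ to $\beta$ by making first the substitutions that lower $u$, and then the others. Along this path $u\le C_1\theta$, so summing the last display and using (3) gives (5). □

## B Complete Theoretical Results

### B.1 Property of the reading away from the threshold

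**Proposition 1.** *The ceiling (2) holds, and its right side is $\Phi(t)+o(1)$.*

*Proof.* Let $\omega=\hat\pi_0P_0/P_{\hat\pi}$. By Lemma 1, $\hat P\omega=\hat\pi_0$, $\hat P[P_\pi/P_{\hat\pi}]\le1$, and $\omega\le\min(1,Z)$ at every sample. By Cauchy–Schwarz,
$$\hat\pi_0^2\le\hat P\Big[\frac{P_\pi}{P_{\hat\pi}}\Big]\,\hat P\Big[\omega^2\frac{P_{\hat\pi}}{P_\pi}\Big]\le\hat\pi_0\,\hat P\Big[\min(1,Z)\frac{P_0}{P_\pi}\Big].$$
So $\hat\pi_0$ is at most the last average, whose expectation is $P_0\min(1,Z)$. The central limit theorem for $\log\Lambda$ gives the second claim. □

**Proposition 2.** *If the model is separated and $t\ge2\sqrt{\log M}$, then $\hat\pi_0-\pi_0\to0$ in probability.*

*Proof.* Let $\nu$ be the restriction of $\hat\pi$ to $\mathcal N$. We first bound its mass, which equals $\hat P[P_\nu/P_{\hat\pi}]$ by Lemma 1.

Let $E=\{U>M^{4/5}/2\}$. Separation and Lemma 4 give $\hat P(E^c)\le\pi_0+\mathrm{negl}$ whp. On $E$, we bound $P_\nu/P_{\hat\pi}\le1$ by its square root and use Cauchy–Schwarz and Lemma 1:
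$$\Big(\hat P\Big[1_E\frac{P_\nu}{P_{\hat\pi}}\Big]\Big)^2\le\hat P\Big[1_E\frac{P_\nu}{P_\pi}\Big]\le\sum_{\beta\in\mathcal N}\hat P\Big[1_E\frac{P_\beta}{P_\pi}\Big].$$
The right side has expectation at most $2|\mathcal N|e^{-cM^{3/5}}$. This is negligible because $\log|\mathcal N|=\tilde O(\sqrt M)$. Thus $|\nu|\le\pi_0+\mathrm{negl}$ whp. This settles the case $\pi_0\to0$, and by passing to subsequences we may assume $\pi_0\ge c$.

Condition on which samples have latent topic $\hat\beta$. Let $\kappa$ be their fraction and $\hat P_0$ their empirical distribution. Whp, $\kappa=\pi_0+\mathrm{negl}$. Lemma 1 gives $\hat P_0[\kappa/R_{\hat\pi}]\le1$, so $\hat P_0\,g(R_{\hat\pi}/\kappa)\ge0$ by Lemma 3.

Let $G=\{|U|\le J/2,\ \Lambda\le L/M^{20}\}$. Bernstein's inequality gives $P_0(G^c)\le M^{-2+o(1)}$. Apply Lemma 2 with $f_\beta=1_GR_\beta$ and $T=L/M^{20}$. Whp,
$$P_0\,g(1_GR_{\hat\pi}/\kappa)\ge-M^{-3/2}.$$
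For $\beta\notin\mathcal N$, the probability $P_\beta(G)$ is negligible. Since $g$ is increasing and Lipschitz, it follows that $P_0\,g(R_\nu/\kappa)\ge-2M^{-3/2}$.

Now $|\nu|/\kappa\le1+\mathrm{negl}$, so Lemma 3 gives $\|P_\nu/\kappa-P_0\|_1=O(M^{-3/4})$. Therefore $|\nu|-\kappa\to0$, and Lemma 4 gives $|\nu|-\nu_0\to0$. □

### B.2 Property of the likelihood in the critical range

In this subsection and the next, the model is perfect and $t$ is in the critical range, unless stated otherwise. Define
$$\psi(y)=\max_{z\ge0}\{\log(y+z)-z\}=\begin{cases}y-1,&0\le y\le1,\\ \log y,&y\ge1,\end{cases}\qquad F(\nu)=P_0\psi(ZR_\nu)-|\nu|.$$
Let $\xi=M^{-10}$. From now on, $\mu$ denotes the restriction of $\hat\pi$ to $\mathcal N$ with an extra mass $\xi$ at $\hat\beta$.

**Proposition 3.** *For every deterministic $\mu^*$ with $|\mu^*|\le1$, whp $F(\mu)\ge F(\mu^*)-2\xi$.*

*Proof.* By Lemma 1, $\hat\pi$ maximizes $\hat F(\nu)=\hat P\log(ZR_\nu)-|\nu|$. We bound this maximum from both sides.

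*Lower bound.* For each $l$, add to $\mu^*$ the mass $(1-ZR_{\mu^*}(x^l))_+/L$ at $\beta^*(x^l)$. This shows that
$$\hat F(\hat\pi)\ge\hat P\psi(ZR_{\mu^*})-|\mu^*|\ge F(\mu^*)-\mathrm{negl}\quad\text{whp}. \tag{6}$$
The last step is Hoeffding's inequality, since the summands lie in $[-1,\log L]$ and $L\ge e^{cM}$.

*Most samples have isolated best topics.* The law $Q$ of $\beta^*(x)$ under $P_0$ is a product of laws $Q_m$. Let $\mathsf H$ be its entropy, and let $\rho^*(s)$ be the sub-topic attaining $P^*(s)$. In a slot with $\hat\beta_m=\rho$, Jensen's inequality gives
$$P_\rho\log\frac{P^*(s)\,Q_m(\rho^*(s))}{P_\rho(s)}\le\log\sum_{\rho'}Q_m(\rho')\,P_{\rho'}(\rho^*(s)=\rho')<0.$$
The last inequality holds because every $P_{\rho'}$ is positive and $\rho^*$ is not constant. Summing over slots gives $K\le\mathsf H-cM$.

Let $N_l$ be the Hamming ball of radius $M^{3/4}$ around $\beta^*(x^l)$. Call $l$ *good* if
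$$|U(x^l)|\le J/2,\qquad\log\Lambda(x^l)\le K+J,\qquad Q(\beta^*(x^l))\le e^{-\mathsf H+J},$$
and $N_l$ meets no other sample's ball. The three displayed conditions fail with negligible probability.

Given these conditions, the ball of radius $2M^{3/4}$ around $\beta^*(x^l)$ has $e^{o(M)}$ elements, each of $Q$-mass at most $e^{-\mathsf H+o(M)}$. So the last condition fails with probability at most $Le^{-\mathsf H+o(M)}\le e^{-cM}$. Whp, only a negligible fraction of the indices are not good.

*Upper bound.* Let $T=Le^{-\sqrt M}$. For good $l$ and $\beta\notin N_l$, uniqueness of $\rho^*$ gives $R_\beta(x^l)\le\Lambda(x^l)e^{-cM^{3/4}}\le T$. Hence
$$e_l:=\sum_{\beta\notin\mathcal N\cup N_l}\hat\pi_\beta R_\beta(x^l)\le\sum_{\beta\notin\mathcal N}\hat\pi_\beta f_\beta(x^l),\qquad f_\beta=R_\beta\,1(R_\beta\le T,\ |U|\le J/2).$$
For $\beta\notin\mathcal N$, the mean $P_0f_\beta$ is negligible by Lemma 4. By Lemma 2, $L^{-1}\sum_{l\text{ good}}e_l$ is negligible whp.

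At a good sample, $ZR_{\hat\pi}\le Z(R_\mu+e_l)+L\hat\pi(N_l\setminus\mathcal N)$. Using the definition of $\psi$, together with $\psi'(y)\le1/y$ and $R_\mu\ge\xi$, we get
$$\log(ZR_{\hat\pi})\le\psi(ZR_\mu)+e_l/\xi+L\hat\pi(N_l\setminus\mathcal N).$$
At any other sample, $\log(ZR_{\hat\pi})\le\psi(ZR_\mu)+1+\log L$. The good balls are disjoint, so averaging gives
$$\hat F(\hat\pi)\le\hat P\psi(ZR_\mu)-|\mu|+\xi+\mathrm{negl}.$$

It remains to replace $\hat P$ by $P_0$. For $\beta\in\mathcal N$ we have $R_\beta\le e^{CJ}\le T$. Apply Lemma 2 with $\phi_x(y)=\psi(Z(x)(\xi+y))$ and $A=1/\xi$, and apply Hoeffding's inequality to $\phi_x(0)$. The error is negligible whp. Thus $\hat F(\hat\pi)\le F(\mu)+\xi+\mathrm{negl}$, and (6) completes the proof. □

We will use competitors with $R_{\mu^*}=ar$, for $a$ and $r$ as in Lemma 5. The derivative of $F$ at $\mu^*$ in the coordinate $\beta$ is $D(\beta)-1$, where
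$$D(\beta)=P_\beta\min\Big(Z,\frac1{ar}\Big)=\frac{P_\beta[1/r]\,(1-w(\beta))}a. \tag{7}$$
By Proposition 3, whp
$$\mathcal B\le\sum_\beta(D(\beta)-1)(\mu_\beta-\mu^*_\beta)+2\xi. \tag{8}$$
Here $\mathcal B=P_0[\psi(y^*)+\psi'(y^*)(y-y^*)-\psi(y)]$, with $y=ZR_\mu$ and $y^*=ZR_{\mu^*}$. Its integrand is nonnegative by concavity.

### B.3 Property of the reading in the critical range

**Proposition 4.** *For every type of prompt topic, whp*
$$\big||\mu|-1\big|=\tilde O(\epsilon),\qquad\sum_\beta\mu_\beta j(\beta)=\tilde O(\epsilon\sqrt M). \tag{9}$$
*If the prompt topic is regular, then $\hat\pi_0-\Phi(t)\to0$ in probability.*

*Proof.* Take $r=1$, so that $u(\hat\beta)=0$. The function $a\mapsto P_0\min(1,aZ)-a$ is nonpositive at $1$. For large $M$ it is positive at $\Phi(t)/2$, by the central limit theorem. Choose a root $a$ between these points, and let $\mu^*$ be the mass $a$ at $\hat\beta$.

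Then $1-a=w(\hat\beta)$ and $D(\hat\beta)=1$. By (3) and (4), $a=\Phi(t)+o(1)$ and $1-a=O(\epsilon)$.

By (7), $D(\beta)-1=(w(\hat\beta)-w(\beta))/a$. If $u(\beta)>\theta$, this is at most $-c\epsilon\theta$ by (4). If $u(\beta)\le\theta$, we use (3), (5) and $|u(\beta)|\le Cj(\beta)/\sqrt M$. In both cases,
$$D(\beta)-1\le C\epsilon j(\beta)/\sqrt M\qquad(\beta\in\mathcal N).$$
Writing $\Delta=\|P_\mu-P_0\|_1$, we get $\mathcal B\le\tilde O(\epsilon)\Delta+3\xi$ from (8) and Lemma 4.

We now bound $\Delta$ in terms of $\mathcal B$. Let $G=\{aZ\ge2\}$. The central limit theorem gives $P_0(G)\ge c$. Since $1_{G^c}\le2(1-aZ/4)_+$, formula (4) with $a/4$ in place of $a$ gives $P_0(G^c)=O(\epsilon)$.

On $G$, the integrand of $\mathcal B$ is a convex function of $z=R_\mu/a$ that equals $z-1-\log z$ for $z\ge1/2$. Hence
$$\mathcal B\ge c\,P_0\big[1_G\min\big(1,(R_\mu/a-1)^2\big)\big]. \tag{10}$$
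Because $|\mu|\le1+\xi$, it follows that
$$\Delta=2P_0(1-R_\mu)_++|\mu|-1\le C\epsilon+C\sqrt{\mathcal B}.$$
The two bounds together give $\Delta=\tilde O(\epsilon)$. With Lemma 4, this proves (9).

Suppose now that the topic is regular, so that $u(\beta)\ge cj(\beta)/\sqrt M$. For $u(\beta)\le\theta$, the main term of (5) is at least $c\epsilon j(\beta)/\sqrt M$, which dominates the error term. Therefore $D(\beta)-1\le-c\epsilon/\sqrt M$ on all of $\mathcal N\setminus\{\hat\beta\}$, and (8) gives
$$\mathcal B+c\epsilon M^{-1/2}(|\mu|-\mu_0)\le2\xi.$$
So $\mathcal B\to0$ and $P_0|R_\mu-\mu_0|=|\mu|-\mu_0\to0$. Since $P_0(G)\ge c$, inequality (10) forces $\mu_0-a\to0$. □

**Proposition 5.** *If the prompt topic is delayed, then whp $\hat\pi_0=\tilde O\big(1/(\epsilon\sqrt M)\big)$.*

*Proof.* We build a competitor that makes independent substitutions, and show that its derivative $D$ falls short of its maximum at $\hat\beta$ by at least $c\epsilon^3$, up to explicit errors.

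*The competitor.* Put $a=\Phi(t)$ and $\tau=\epsilon/\sqrt V$. Fix $\rho\in B_0$, and let $\bar\ell=\ell_\rho-P_\rho\ell_\rho$. Choose a distribution $\lambda_\rho$ on $B_*$ maximizing
$$P_\rho[(1-\tau\bar\ell)\log r_\rho],\qquad\text{where }r_\rho=\sum_{\rho'}\lambda_\rho(\rho')P_{\rho'}/P_\rho.$$
The maximum is nonnegative. By Pinsker's inequality it is at most $-c\|r_\rho-1\|_\infty^2+C\tau\|r_\rho-1\|_\infty$. Thus $r_\rho=1+O(\tau)$, and $1-\lambda_\rho(\rho)=P_\rho[r_\rho v_\rho]=O(\tau)$. Let $\lambda=\bigotimes_m\lambda_{\hat\beta_m}$ and $\mu^*=a\lambda$, so that $R_{\mu^*}=ar$.

*One slot.* Define
$$A_{\rho\rho'}=P_{\rho'}[1/r_\rho],\qquad b_{\rho\rho'}=P_{\rho'}[\bar\ell/r_\rho]/A_{\rho\rho'}.$$
The optimality conditions for $\lambda_\rho$ are
$$A_{\rho\rho'}(1-\tau b_{\rho\rho'})\le1,\quad\text{with equality if }\lambda_\rho(\rho')>0. \tag{11}$$
Equality holds at $\rho'=\rho$, where $A_{\rho\rho}=1+P_\rho[(r_\rho-1)^2/r_\rho]$. Hence $\tau b_{\rho\rho}\asymp\|r_\rho-1\|_\infty^2$, and in particular $0\le b_{\rho\rho}\le C\tau$.

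The left side of (11) is $1-\tau d(\rho,\rho')+O(\|r_\rho-1\|_\infty)$. A negative drift from $\rho$ therefore forces $\|r_\rho-1\|_\infty\ge c\tau$, and so $b_{\rho\rho}\ge c\tau$.

*All slots.* Under $\tilde P_\beta$, the mean of $\log r_{\hat\beta_m}(s^m)$ is $O(\tau)$ in a substituted slot. It is $O(\tau^2)$ in the other slots, because $P_\rho(r_\rho-1)=0$. Thus
$$\sqrt V\,u(\beta)=\sum_mb_{\hat\beta_m\beta_m}+O(\tau j(\beta)+\tau^2M). \tag{12}$$
Since the topic is delayed, Assumption 3 gives $u(\hat\beta)\asymp\epsilon$. Fix $C_1\ge1$ with $u(\hat\beta)\le C_1\theta$.

Take logarithms in (11), sum over slots and use (12). For $\beta\in\mathcal N$, this gives
$$\log P_\beta[1/r]\le\epsilon u(\beta)+O(\tau^2j(\beta)+\tau^3M)=\epsilon u(\beta)+\tilde O(\epsilon\tau). \tag{13}$$
On the support of $\lambda$, this is an equality up to the stated error.

*Upper bound on $D$.* Let $f(u)=e^{\epsilon u}\Phi(t-u)$. It is log-concave, with $f(0)=a$ and $f'(0)=0$. With $h=\varphi/\Phi$ and $z=t-u$, we have $-(\log f)''(u)=h(z)(z+h(z))$. It follows that
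$$a-f(u)\asymp\epsilon u^2/\theta\qquad(|u|\le C_1\theta). \tag{14}$$

Put $\zeta=w(\hat\beta)-\Phi(u(\hat\beta)-t)$. By (3) and (4), $\zeta=\tilde O(\tau)$. For $\beta\in\mathcal N$ with $u(\beta)\le C_1\theta$, we have $\zeta(e^{\epsilon u(\beta)}-1)=\tilde O(\epsilon\tau)$. So (5), (7) and (13) give
$$aD(\beta)\le f(u(\beta))-\zeta+\tilde O(\epsilon\tau+\epsilon j(\beta)/M), \tag{15}$$
again with equality up to the error on the support of $\lambda$.

For $\beta\in\mathcal N$ with $u(\beta)>C_1\theta$, we use (4) in place of (5). It gives $aD(\beta)\le f(u')+\tilde O(\tau)$ for some $u'\ge\theta/2$. By (14) and log-concavity, this is at most $a-c\epsilon\theta\le a-\zeta$.

Write $\bar D=1-\zeta/a$. Since $u(\hat\beta)\asymp\epsilon$, we conclude that on $\mathcal N$,
$$D(\beta)-\bar D\le-c\epsilon^3\,1(\beta=\hat\beta)+\tilde O(\epsilon\tau+\epsilon j(\beta)/M). \tag{16}$$

*The average of $D$ under the competitor.* We have
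$$\sum_{\rho'}\lambda_\rho(\rho')A_{\rho\rho'}b_{\rho\rho'}=P_\rho\bar\ell=0.$$
Also $A_{\rho\rho'}=1+O(\tau)$ and $\sum_{\rho'}\lambda_\rho(\rho')|b_{\rho\rho'}|=O(\tau)$. Therefore $\sum_{\rho'}\lambda_\rho(\rho')b_{\rho\rho'}=O(\tau^2)$.

Under $\lambda$, the mean of $j$ is $O(\tau M)$. By (12), $u$ then has mean $O(\tau^2\sqrt M)$. It is a sum of independent terms of size $O(M^{-1/2})$, with total variance $O(\tau)$. So its second moment is $O(\tau)$. By Bernstein's inequality, $j\le J$ and $|u|\le\theta$ except with negligible probability. Using $D\ge0$, (14) and the equality case of (15), we obtain
$$\sum_\beta(D(\beta)-\bar D)\mu^*_\beta\ge-\tilde O(\epsilon\tau). \tag{17}$$

*Conclusion.* By (9), both $(\bar D-1)(|\mu|-a)$ and $\epsilon M^{-1}\sum_\beta\mu_\beta j(\beta)$ are $\tilde O(\epsilon\tau)$. Inserting (16) and (17) into (8) gives
$$0\le-c\epsilon^3\mu_0+\tilde O(\epsilon\tau).$$
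Hence $\hat\pi_0\le\mu_0=\tilde O(\tau/\epsilon^2)=\tilde O(1/(\epsilon\sqrt M))$. □

**Corollary 1.** *Theorem 2 holds.*

*Proof.* By passing to subsequences, we may assume that $t\to-\infty$, that $t\ge2\sqrt{\log M}$, or that $t$ stays in a critical range. Propositions 1 and 2 cover the first two cases.

In the third case, Proposition 4 covers regular topics. For a delayed topic with $t\le(1-\delta)\sqrt{\log M}$, we have $\epsilon\sqrt M\ge M^c$, and Proposition 5 gives $\hat\pi_0\to0$. With $t\ge(1+\delta)\sqrt{\log M}$, we have $\epsilon\sqrt M\le M^{-c}$, and (9) gives $\hat\pi_0\to1$. □

### B.4 Property of the modified algorithms

**Proposition 6.** *The first assertion of Theorem 3 holds.*

*Proof.* The EM update is $\pi^{(k+1)}_\beta=\pi^{(k)}_\beta\,\hat P[P_\beta/P_{\pi^{(k)}}]$. There are at least $M$ topics with $j(\beta)=1$, and each has $P_\beta\ge c_0P_0$ for a constant $c_0>0$. Each of them therefore has $\pi_\beta^{(k)}\ge c_0^k\pi_0^{(k)}$, so
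$$\pi_0^{(k)}\le c_0^{-k}/M. \tag{18}$$

To treat large $k$, let $y_k=ZR_{\pi^{(k)}}$. Step $k$ multiplies the weight of $\beta^*(x^l)$ by at least $1/y_k(x^l)$. That weight starts at $1/|B|$ and never exceeds one, so $\sum_{i\le k}\log y_i(x^l)\ge-\log|B|$. EM never decreases the likelihood, and hence
$$\hat P\log y_k\ge-CM/(k+1).$$

Let $G=\{Z\le e^{-\delta K/2}\}$. Whp, $\hat P(G^c)=o(1)$. For each $\beta$, the quantity $\hat P[1_GZR_\beta]$ is a sum of independent terms in $[0,1]$ with total mean $P_\beta[1_GZ]\le1$. A Chernoff bound and a union bound show that whp all these sums are at most $CM$.

Since also $y_k\le L$, Jensen's inequality gives $\hat P\log^+y_k=o(M)$, uniformly in $k$. So the fraction of samples with $y_k\le e^{-\delta K/4}$ is at most $C/(k+1)+o(1)$. Therefore, uniformly in $k$,
$$\pi_0^{(k+1)}\le\hat P\min(1,Z/y_k)\le C/(k+1)+o(1).$$
Together with (18), this proves the claim. □

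**Proposition 7.** *The second assertion of Theorem 3 holds. The unrestricted reading has the same guarantee when $L\ge\big(\sum_sP^*(s)\big)^M\exp(C_\delta M^{1/3})$.*

*Proof.* First consider any family of at most $|B|$ positive distributions on a finite set. Let $N=\sum_x\max_\beta P_\beta(x)$ and $z=N\log(2|B|)/L$. We claim that maximum likelihood satisfies
$$\mathbb E\|P_{\hat\pi}-P_\pi\|_1^2\le Cz^{1/3}. \tag{19}$$
We may assume $z\le1$. The optimality conditions and Lemma 3 give
$$\|P_{\hat\pi}-P_\pi\|_1^2\le4(\hat P-P_\pi)\,g(P_{\hat\pi}/P_\pi).$$
The set $G=\{\max_\beta P_\beta\le TP_\pi\}$ has $P_\pi(G^c)\le N/T$. Applying Lemma 2 to $f_\beta=1_GP_\beta/P_\pi$, with $T=Nz^{-1/3}$, proves (19).

Next we show that, for probability vectors $\pi$ and $\pi'$ on $B$,
$$|\pi_0-\pi'_0|\ge\delta\quad\text{implies}\quad\|P_\pi-P_{\pi'}\|_1\ge\exp(-C'_\delta M^{1/3}). \tag{20}$$
Replace each $s^m$ by a random bit with mean $\frac12+c(2v_{\hat\beta_m}(s^m)-1)$, where $c$ is small. The result is the string $(1(\beta_m\ne\hat\beta_m))_m$ with each bit flipped independently with probability $\frac12-c$.

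For a fixed flip probability in $(0,\frac12)$, Polyanskiy et al. (2017, Theorem 3) show that the mass of the zero string can be estimated with root mean squared error $\delta/8$ from $n=\exp(O(M^{1/3}\log^{2/3}(8/\delta)))$ samples. So $n$ samples distinguish $P_\pi$ from $P_{\pi'}$ with both error probabilities at most $1/16$. Subadditivity of total variation then gives (20).

For the unrestricted fit, $N=(\sum_sP^*(s))^M$. The claim follows from (19), (20) and Markov's inequality.

For the tied fit, summarize a paragraph by the table that counts each pair $(\hat\beta_m,s^m)$. Tied maximum likelihood is ordinary maximum likelihood for these tables, with one component for each orbit of topics. There are at most $(M+1)^{|B_*||\mathcal S|}$ tables, so $N$ is polynomial in $M$.

The tables have the same law under $\pi$ as under its symmetrization $\bar\pi$, and $\bar\pi_0=\pi_0$. For invariant weights, the $\ell_1$ distance between table laws equals that between paragraph laws. Now (19), (20) and Markov's inequality complete the proof. □
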